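# How Close Linear Recurrent Memory Comes to the Bayes Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

In a hidden Markov model (HMM) whose transitions deviate from a deterministic map with probability $O(\varepsilon)$, a linear recurrent memory can decode the state with error $O(\varepsilon\log(1/\varepsilon))$ (Zhao et al., 2026). We determine how the constant in this rate depends on the size of the memory. Under the same assumptions, we compute the constant $\kappa_*$ of the Bayes decoder. We then show that the best constant for a time-invariant linear memory of dimension $H$, with a piecewise-linear readout of bounded size, is $\kappa_*(1+\Theta(1/H))$. The upper bound comes from an explicit bank of rotating logit filters, and the lower bound holds for every recurrent matrix. The upper bound extends to action-controlled HMMs, uniformly over all policies.

## 1. Introduction

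An agent in a partially observable environment must summarize its history in order to act. The Bayes filter is the ideal summary, but its update in logit space is nonlinear. Linear recurrent neural networks (RNNs) are cheaper to train, so it is natural to ask how much accuracy they give up.

Zhao et al. (2026) study this question for nearly deterministic transition matrices $T=D+\varepsilon Q$. Their main result, Theorem 5.7, bounds the long-run decoding error of a linear memory, the adaptive logit filter (ALF), by $(\kappa+o(1))\varepsilon\log(1/\varepsilon)$. The constant $\kappa$ comes from a sufficient condition in the proof and is not compared with the optimal one. We prove two results that make this comparison.

1. **HMMs.** The Bayes error is $(\kappa_*+o(1))\varepsilon\log(1/\varepsilon)$ for an explicit $\kappa_*$. A linear memory of dimension $H$, which we call the **Fourier ALF**, achieves the constant $(1+C/H)\kappa_*$. No linear memory of dimension $H$ with a readout of bounded size does better than $(1+c/H)\kappa_*$.
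2. **Action-controlled HMMs.** Under every policy, the time-averaged error of the Fourier ALF is at most $1+O(1/H)$ times the Bayes error, plus $O(\varepsilon)$.

When $\kappa_*>0$, these results have three consequences for the design of linear memories.

1. No tuning of ALF is optimal to first order. A Fourier ALF of fixed dimension beats all of them.
2. A relative excess error $\eta$ requires dimension $\Theta(1/\eta)$, independently of $\varepsilon$. A larger fixed readout network cannot replace recurrent dimension.
3. Recurrent dimension cannot replace the readout either. In some two-state models, an argmax over linear logits is suboptimal in every dimension.

## 2. Related Work

For slowly switching chains ($D=I$), Khasminskii and Zeitouni (1996) found the Bayes constant, and our formula for $\kappa_*$ extends theirs. In the same setting, Khammassi et al. (2025) obtained the order $\varepsilon\log(1/\varepsilon)$ for adaptive social learning (Bordignon et al., 2021). Zhao et al. (2026) treated general $D$ by transporting the logits along the deterministic dynamics. We use this device too.

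The closest later work is by Pambukyan and Nersisyan (2026), who compare window decoders with the Bayes filter under rare switching. For two symmetric regimes in Gaussian noise of common variance, they show that exponential weights lose at most a factor $2\log 2$. Their Proposition 3.5 gives a single linear decoder, with weights tuned to the switch rate, that is optimal to first order. That linear statistics can reach the Bayes constant is therefore already known in their setting. We treat general deterministic backbones and actions, and we prove matching bounds on the cost of a finite recurrent dimension. We also show that a single linear decoder cannot be optimal when the two Kullback–Leibler divergences differ.

Several of our tools are borrowed. Window-limited likelihood-ratio tests and change-of-measure lower bounds are standard in change detection (Lai, 1998), where one exponential average is known to be inefficient (Srivastava and Wu, 1993). Our eigenvalues follow the pattern of S4D-Lin (Gu et al., 2022), whose trade-off between dimension and temporal resolution was analyzed by François et al. (2025). Hankel rank arguments are classical in the approximation of delay systems (Glover et al., 1990). Setting aside the largest weights of a halfspace is familiar from Servedio (2007).

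## 3. Preliminaries

### 3.1 Notation

We write $L=\log(1/\varepsilon)$ and $\mathrm{KL}$ for the Kullback–Leibler divergence. Statements that involve $\varepsilon$ are for all sufficiently small $\varepsilon$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $\varepsilon\to0$. They may depend on the model and on fixed parameters such as $n,H,K$. They never depend on the time $k$, the policy, or the weights of a memory.

### 3.2 Linear Recurrent Memory

A time-invariant linear memory of dimension $H$ processes observations $Y_k$ by

$$z_k=Az_{k-1}+\phi(Y_k)\in\mathbb R^H,\tag{1}$$

starting from a deterministic $z_0$. In the controlled case, $A$ may depend on the last action. It never depends on the observation, since otherwise the unnormalized Bayes filter would itself qualify.

A **readout with $K$ tests** outputs a state $\hat X_k$ that is a function of the signs, in $\{-,0,+\}$, of $K$ affine functions of $z_k$. We allow $A$ and $\phi$ to depend on $\varepsilon$, and the readout to depend on $\varepsilon$ and $k$.

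This class contains the argmax used by ALF. It also contains every fixed ReLU or leaky-ReLU architecture followed by an argmax, whatever its weights: take as tests all pre-activations and output differences under all activation patterns.

Some restriction on the readout is necessary. A scalar recursion with small $A$ stores the whole history in its digits (cf. Eberhard et al., 2025), and an unrestricted readout could run the Bayes filter on those digits.

### 3.3 POMDPs

The state $X_k$ lies in a set $\mathcal X$ of size $N$ and has a fixed initial law. Given $X_k=x$, the observation $Y_k$ has law $e_x$ on a finite set $\mathcal Y$.

Each of finitely many actions $a$ has a *backbone* $\sigma_a:\mathcal X\to\mathcal X$. Under action $a$, state $u$ moves to $v\ne\sigma_a(u)$ with probability $\varepsilon q_{vu}(a)$. We call such a transition a *jump*. Otherwise, $u$ moves to $\sigma_a(u)$.

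We consider the two settings of Zhao et al. (2026, Theorems 5.7 and 5.9).

- **(H)** There is one action. Let $\mathcal R$ be the union of the cycles of $\sigma$, and let $M$ be the order of $\sigma$ on $\mathcal R$. The laws $e_x$, $x\in\mathcal R$, are strictly positive. For distinct $x,x'\in\mathcal R$, we have $e_{\sigma^mx}\ne e_{\sigma^mx'}$ for some $m$.
- **(C)** Every $\sigma_a$ is a permutation, and $\mathcal R=\mathcal X$. The laws $e_x$ are strictly positive and pairwise distinct. The action $a_k$ is drawn by an arbitrary policy from $Y_{1:k}$ and $a_{0:k-1}$.

To exclude a trivial case, we assume $R=|\mathcal R|\ge2$. The error of a decoder is $p_k=\mathbb P[\hat X_k\ne X_k]$. The Bayes error $p_k^*$ is its minimum over all functions of $Y_{1:k}$ and $a_{0:k-1}$.

At time $k$, for $x\in\mathcal R$, let $x^{[m]}\in\mathcal R$ be the state that the last $m$ backbone maps carry to $x$. We call $m$ the *lag*. Put

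$$B=\max_{x\in\mathcal R,\,y\in\mathcal Y}\log\frac1{e_x(y)}.$$

In (H), define

$$I(x\|x')=\frac1M\sum_{m=0}^{M-1}\mathrm{KL}(e_{\sigma^mx}\|e_{\sigma^mx'}),\qquad I_0=\min_{x\ne x'\in\mathcal R}I(x\|x').$$

In (C), define $I_0=\min_{x\ne x'}\mathrm{KL}(e_x\|e_{x'})$. For $x\ne x'$, all these quantities lie in $(0,B]$. Moreover, over any $j$ consecutive lags,

$$\sum_m\mathrm{KL}(e_{x^{[m]}}\|e_{x'^{[m]}})\ \begin{cases}=jI(x\|x')+O(1)&\text{in (H)},\\ \ge jI_0&\text{in (C)}.\end{cases}\tag{2}$$

## 4. Deterministic Transitions

Suppose there are no jumps, and an observer starts from the uniform law on $\mathcal R$ at time $k-t$. The observer's optimal logit is

$$\ell_k^t(x)=\sum_{m=0}^{t-1}\log e_{x^{[m]}}(Y_{k-m}).$$

We first build one linear memory that approximates these logits for all window lengths $t\le W$.

Fix integers $W\ge n\ge2$ and put $r=n^{-1/(2W)}$. Let $P(a)$ be the permutation matrix of $\sigma_a$ on $\mathcal R$. The **Fourier ALF** starts from zero and evolves by

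$$z_k^{(j)}=r\,e^{\mathrm i\pi j/W}P(a_{k-1})\,z_{k-1}^{(j)}+\big(\log e_x(Y_k)\big)_{x\in\mathcal R},\qquad j=0,\dots,2n-2.\tag{3}$$

Its real dimension is $(4n-3)R$. Up to scaling, the block $j=0$ is ALF on the recurrent states.

**Theorem 4.1.** There is an absolute constant $C_0\ge1$ with the following property. For every $1\le t\le W$ and $x\in\mathcal R$, some fixed real linear functional $\hat\ell_k^t(x)$ of the memory (3) satisfies

$$|\hat\ell_k^t(x)-\ell_k^t(x)|\le\Delta:=C_0BW/n$$

for all $k\ge W$ and all sequences of actions and observations.

*Proof.* The Jackson kernel

$$J(j)=\left(\frac{\sin(\pi nj/2W)}{n\sin(\pi j/2W)}\right)^4$$

is a trigonometric polynomial of degree $2n-2$ in $\pi j/W$. Let $G$ be the probability distribution on the integers $j>-W$ that is proportional to $r^jJ(j)$. Put $h_t(m)=\sum_{s=0}^{t-1}G(m-s)$.

For $m\ge0$, the function $h_t(m)$ is $r^m$ times a real trigonometric polynomial of degree at most $2n-2$ in $\pi m/W$. Unrolling (3) therefore shows that

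$$\hat\ell_k^t(x):=\sum_{m=0}^{k-1}h_t(m)\log e_{x^{[m]}}(Y_{k-m})$$

is a linear functional of the memory. Since $h_t$ is an average of translates of the indicator of $[0,t)$,

$$\sum_{m\ge0}|h_t(m)-\mathbf 1\{m<t\}|\le2\sum_jG(j)\min\{|j|,W\}.\tag{4}$$

Write $b=W/n\ge1$. As $G(j+2W)=G(j)/n$, the indices $j>W$ have total mass $1/n$. They contribute $2b$ to (4).

For $|j|\le W$, we have $J(j)\le\min\{1,(b/|j|)^4\}$. Convexity of $s\mapsto n^s$ on $[0,1]$ gives $r^j\le(1+|j|/b)^{1/2}$. Hence $\sum_{|j|\le W}|j|r^jJ(j)$ is at most an absolute constant times $b^2$.

For $-b<j\le0$, we have $r^jJ(j)\ge(2/\pi)^4$, so the normalizer of $G$ is at least $(2/\pi)^4b$. Thus (4) is at most $C_0b$. Each log-likelihood has absolute value at most $B$, which finishes the proof. ∎

## 5. Nearly-Deterministic Transitions

### 5.1 Linear Filters for HMMs

**Readout.** From now on, set

$$\tau=\frac{8B(B+1)}{I_0^2},\qquad W=\lceil\tau L\rceil,\qquad W_0=\Big\lfloor\frac L{2B}\Big\rfloor,\qquad W_1=\Big\lceil\frac{2L}{I_0}\Big\rceil.$$

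Note that $WI_0\ge8BL/I_0\ge8L$. We fix $n\ge n_0:=\lceil40C_0B^2\tau/I_0\rceil$, which ensures

$$\Delta\le I_0L/(20B)\le L/20.\tag{5}$$

The readout has three steps, with ties broken in a fixed order.

1. The *anchor* is the maximizer of $\hat\ell_k^{W}$ over $\mathcal R$.
2. The *candidate* is the maximizer of $\hat\ell_k^{W_0}$ over $\mathcal R$.
3. The output is the candidate if it defeats the anchor, and the anchor otherwise.

Here $x$ *defeats* $x'\ne x$ if

$$\hat\ell_k^s(x)-\hat\ell_k^s(x')\ge L+2\Delta\tag{6}$$

for $s=s(x,x'):=\lceil(L+7\Delta)/I(x\|x')\rceil$. We have $W_0\le s(x,x')\le W_1$. The readout uses at most $2R^2$ tests, whatever $n$ is.

The anchor is reliable but slow, while the candidate is fast but errs too often. Test (6) accepts the candidate once the evidence outweighs the prior cost of a jump.

**The Bayes constant.** Let $\mu_\varepsilon$ be the Cesàro limit of the law of $X_k$, and let $\mu=\lim_{\varepsilon\to0}\mu_\varepsilon$. Lemma A.1 shows that this limit exists.

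For $v\in\mathcal X$, let $\bar v=\sigma^{NM}(v)$. This is the recurrent state whose orbit merges with that of $v$. Define

$$\psi(u)=\sum_{v:\ \bar v\ne\sigma(u)}\frac{q_{vu}}{I(\bar v\,\|\,\sigma(u))},\qquad\kappa_*=\sum_{u\in\mathcal R}\mu(u)\psi(u).\tag{7}$$

Jumps that merge back into the original orbit do not contribute.

**Main Results.**

**Theorem 5.1.** In setting (H), there are constants $c,C,H_0>0$, depending only on $\sigma$ and the emission laws, such that the following hold for all $k\ge k_0(\varepsilon)$.

**(a)** The Bayes error is $p_k^*=(\kappa_*+o(1))\,\varepsilon L$.

**(b)** For each $H\ge H_0$, the Fourier ALF with $n=\lfloor H/(4R)\rfloor$ has dimension at most $H$ and satisfies

$$p_k\le\Big(1+\frac CH\Big)\kappa_*\,\varepsilon L+O(\varepsilon).$$

**(c)** For each $H,K\ge1$, every memory (1) of dimension $H$, with any readout with $K$ tests, satisfies

$$p_k\ge\Big(1+\frac cH\Big)\kappa_*\,\varepsilon L-o(\varepsilon L).$$

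The constant $c$ does not depend on $K$. Part (c) assumes neither stability of $A$ nor any bound on the weights.

*Proof.* We first define some events, which are used in both settings. Let $k\ge W+N$.

- $S_0$ is the event that $X_{k-W}\in\mathcal R$ and none of the last $W$ transitions is a jump.
- $S_t$, for $1\le t\le W$, is the event that $X_{k-W}\in\mathcal R$ and the only jump among these transitions is $X_{k-t}\to X_{k-t+1}$.

Let $X_k'$ be the image of $X_{k-W}$ under the last $W$ backbone maps. On $S_t$ with $t>N$, both $x=X_k$ and $x'=X_k'$ lie in $\mathcal R$, and

$$X_{k-m}=x^{[m]}\quad(m<t-N),\qquad X_{k-m}=x'^{[m]}\quad(t\le m\le W).\tag{8}$$

For $N<t\le W$, put

$$V_t=S_t\cap\{X_k\ne X_k'\},\qquad\Lambda_t=\ell_k^t(X_k)-\ell_k^t(X_k').$$

Sums and unions over $t$ range over $N<t\le W$. In (H), let

$$V(\theta)=\bigcup_t\big(V_t\cap\{t\,I(X_k\|X_k')\le\theta L\}\big).$$

By Lemma A.1, uniformly in $\theta\in[0,2]$,

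$$\mathbb P[V(\theta)]=\theta\kappa_*\varepsilon L+O(\varepsilon).\tag{9}$$

*Part (b).* Take $H_0=4Rn_0$. Lemma A.3 gives $p_k\le\mathbb P[V(1+7\Delta/L)]+O(\varepsilon)$. We have $\Delta=C_0B\tau L/n+O(1)$ and $n\ge H/(8R)$. So (9) proves (b) with $C=56C_0B\tau R$.

*Part (a).* The upper bound follows from (b), since $H$ is arbitrary. For the lower bound, fix $\theta<1$ and condition on a state path in $V(\theta)$. By (2) and (8), $\Lambda_t$ is a sum of independent bounded terms, with mean at most $\theta L+O(1)$ and variance $O(L)$. Hence $\Lambda_t\le L-2\log L$ with conditional probability $1-o(1)$. Lemma A.2 gives $p_k^*\ge(1-o(1))\mathbb P[V(\theta)]$. Apply (9) and let $\theta\uparrow1$.

*Part (c).* Lemmas A.4 and A.5 give

$$\mathbb P[V(1+c/H)]\le(1+o(1))\,p_k+o(\varepsilon L).$$

Apply (9). ∎

The reason for (c) is that $H$ recurrent modes cannot resolve the edge of a window exactly. One can perturb the observation law on both sides of a jump without changing the mean of $z_k$. The readout often gives the same answer under the perturbed law. But that law is closer to the no-jump law, by $\Omega(L/H)$ in divergence, so reacting early to jumps forces too many false alarms.

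**Corollary 5.2.** Suppose $\kappa_*>0$.

1. ALF has error at least $((1+c/R)\kappa_*-o(1))\varepsilon L$ for every choice of its adaptation parameter.
2. Memories of dimension $H_\varepsilon$ with a bounded number of tests can attain error $(\kappa_*+o(1))\varepsilon L$ if and only if $H_\varepsilon\to\infty$.

*Proof.* ALF decodes by an argmax over $R$ coordinates, so (c) applies with $H=R$. If $H_\varepsilon\not\to\infty$, apply (c) along a sequence on which $H_\varepsilon$ is constant. If $H_\varepsilon\to\infty$, apply (b) with a dimension $H\le H_\varepsilon$ that tends to infinity slowly enough for the remainder to be $o(\varepsilon L)$. ∎

The next result shows that the readout cannot in general be reduced to a plain argmax, which for two states is a single test.

**Proposition 5.3.** In setting (H), let $N=2$, $\sigma=\mathrm{id}$ and $q_{12},q_{21}>0$. Suppose $\mathrm{KL}(e_1\|e_2)\ne\mathrm{KL}(e_2\|e_1)$. There is $c'>0$ such that every memory (1) with a one-test readout has $p_k\ge(\kappa_*+c'-o(1))\varepsilon L$ for $k\ge k_0(\varepsilon)$, uniformly in the dimension.

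*Proof.* See Appendix A.3. ∎

### 5.2 Linear Filters for Action-Controlled HMMs

With actions, the rate at which evidence accumulates depends on the policy. We keep the memory (3) and change one definition. Now $x$ defeats $x'$ if (6) holds for some positive multiple $s\le W$ of $\lfloor\Delta/B\rfloor$. There are at most $2n$ such lengths.

Write $\bar p=\limsup_{h\to\infty}h^{-1}\sum_{k\le h}p_k$, and define $\bar p^*$ in the same way.

**Theorem 5.4.** In setting (C), there is a constant $C'$, depending only on the emission laws, such that for every $n\ge n_0$ and every policy the Fourier ALF satisfies

$$\bar p\le(1+C'/n)\,\bar p^*+O(\varepsilon).$$

Both errors are evaluated under the same policy, which may use the filter's own output.

*Proof.* Put $L_-=L-2\log L$ and

$$F_k=\sum_t\mathbb P[V_t,\ \Lambda_t\le L_-],\qquad G_k=\sum_t\mathbb P[V_t,\ L_-<\Lambda_t<L+5\Delta].$$

Lemma A.3 gives $p_k\le F_k+G_k+O(\varepsilon)$. Since $F_k=O(\varepsilon L)$, Lemma A.2 gives $F_k\le p_k^*+O(\varepsilon)$. It remains to compare the time averages of $G_k$ and $F_k$. Let $\chi_j=O(\varepsilon)$ be the probability that $X_{j-1}\to X_j$ is a jump.

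Condition on this jump, and let $\xi_i$, $i\ge j$, be the backbone continuation of $X_{j-1}$. Consider the partial sums of

$$\log\big(e_{X_i}(Y_i)/e_{\xi_i}(Y_i)\big),\qquad i\ge j,$$

with the increments replaced by $I_0$ from the next jump onward. On the event $V_t$ at time $k=j+t-1$, the $t$-th partial sum equals $\Lambda_t$.

Permutations keep $X_i\ne\xi_i$ until the next jump. So the increments lie in $[-B,B]$ and have conditional mean at least $I_0$. Start at the first time the sum exceeds $L_-$. By the Azuma–Hoeffding inequality, the gain over the next $s$ steps is at most $sI_0/2$ with probability at most $e^{-sI_0^2/(8B^2)}$.

The interval $(L_-,L+5\Delta)$ has length at most $6\Delta$. The expected number of visits to it is therefore at most $12\Delta/I_0+O(1)$. Summing over $W+N\le k\le h$,

$$\sum_kG_k\le\frac{12\Delta}{I_0}\sum_{j\le h}\chi_j+O(\varepsilon h).$$

For $t\le W_0$, we always have $\Lambda_t\le L/2\le L_-$. Also $V_t=S_t$, and $\mathbb P[S_t]\ge\chi_{k-t+1}-O(\varepsilon^2W)$. Since $W_0-N\ge L/(3B)$,

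$$\sum_kF_k\ge\frac L{3B}\sum_{j\le h}\chi_j-O(\varepsilon h)-O(W^2).$$

Combine these bounds, use $\Delta/L\le2C_0B\tau/n$, divide by $h$, and let $h\to\infty$. ∎

Setting (C) contains single-action models, so Theorem 5.1(c) shows that the order $1/n$ cannot be improved in general.

## 6. Illustrative Example

In the two-state example of Zhao et al. (2026), the backbone swaps the states, a jump has probability $\varepsilon$, and each observation is correct with probability $0.9$. Formula (7) gives

$$\kappa_*=\frac1{0.8\log9}\approx0.569.$$

In their notation, their proof gives $\kappa=\alpha/\lambda$ subject to

$$e^{-\alpha}(0.8\log9+2\log10)<2(\xi-\lambda),\qquad\xi\approx0.7206.$$

The best value this allows is about $5.3$. The Fourier ALF has constant $\kappa_*+O(1/H)$. By Corollary 5.2, no sharper analysis of ALF can close the whole gap.

## 7. Discussion and Limitations

The bounds match in their order in $H$, but we have not optimized $c$, $C$ or $H_0$, and the proofs leave $c$ and $C$ far apart. The limit $\varepsilon\to0$ is taken with the architecture fixed. We make no claim about moderate $\varepsilon$ or about what training finds.

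The lower bound concerns one recurrent layer whose encoder sees the current observation. It does not cover stacked layers or encoders of several past observations. Controlled backbones that are not permutations remain outside our results, as they are in Zhao et al. (2026).

## 8. Conclusions

In nearly deterministic HMMs, the best linear memory of dimension $H$ with a bounded readout loses a factor $1+\Theta(1/H)$ against the Bayes decoder. A bank of rotating logit filters attains this order. The same bank gives the corresponding upper bound under every policy when the backbones are permutations.

## Appendix A. Proofs for Section 5

### A.1 Main Lemmas

We repeatedly use that $\mathbb P[X_k\notin\mathcal R]=O(\varepsilon)$ for $k\ge N$. This holds because $N$ steps without a jump end in $\mathcal R$.

**Lemma A.1.** In (H), the limit $\mu$ exists, and (9) holds for $k\ge k_0(\varepsilon)$.

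*Proof.* For small $\varepsilon>0$, the communicating classes of the chain do not depend on $\varepsilon$. Their absorption probabilities and stationary laws solve linear systems whose coefficients are affine in $\varepsilon$. So $\mu_\varepsilon$ is a bounded rational function of $\varepsilon$, and $\mu_\varepsilon=\mu+O(\varepsilon)$. The limit $\mu$ is $\sigma$-invariant. It is therefore supported on $\mathcal R$ and constant on each cycle.

Let $\bar\psi(u)$ be the average of $\psi$ over the cycle of $u$, with $\bar\psi=0$ outside $\mathcal R$. Then $\kappa_*=\sum_u\mu(u)\bar\psi(u)$. For $k\ge N$, the quantity $\mathbb E\bar\psi(X_k)$ changes by $O(\varepsilon)$ per step. The average of the laws of $X_k$ over $N!$ consecutive times converges to $\mu_\varepsilon$, because every period divides $N!$. Hence $\mathbb E\bar\psi(X_k)=\kappa_*+O(\varepsilon)$ for all large $k$.

Fix $u\in\mathcal R$ and $t>N$, and put $u'=\sigma^{W-t}u$. For $v\ne\sigma(u')$,

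$$\mathbb P[X_{k-W}=u,\ S_t,\ X_{k-t+1}=v]=\mathbb P[X_{k-W}=u]\,\varepsilon q_{vu'}\,(1+O(\varepsilon W)).$$

On this event, $X_k=\sigma^{t-1}\bar v$ and $X_k'=\sigma^{t-1}\sigma(u')$. The rate $I$ is unchanged when $\sigma$ is applied to both arguments. So the event lies in $V(\theta)$ exactly when $\bar v\ne\sigma(u')$ and $t\le\theta L/I(\bar v\|\sigma(u'))$. This last bound is less than $W$.

As $t$ varies, $u'$ runs periodically through the cycle of $u$. Summing over $t,v,u$ gives

$$\mathbb P[V(\theta)]=\theta\varepsilon L\,\mathbb E\bar\psi(X_{k-W})+O(\varepsilon).$$

This proves (9). ∎

**Lemma A.2.** In both settings, every decoder satisfies

$$\sum_t\mathbb P[V_t,\ \Lambda_t\le L-2\log L]\le(1+O(1/L))\,p_k.$$

*Proof.* Fix $t$. Take a trajectory of states, actions and observations up to time $k$ in the displayed event. Erase the jump: keep all actions and observations, but let the state follow the backbone from time $k-W$. This map is at most $N$-to-one.

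Compare the probabilities of the two trajectories. The policy factors are the same. The transition factors have ratio $O(\varepsilon)$. By (8), the emission factors have ratio at most $e^{NB+\Lambda_t}$. So the original trajectory is at most $O(L^{-2})$ times as likely as its image.

The decoder gives the same output on both trajectories, and their final states differ. If it is right on the original, it is wrong on the image. Therefore

$$\mathbb P[V_t,\ \Lambda_t\le L-2\log L,\ \hat X_k=X_k]=O(p_k/L^2).$$

The $O(L)$ events $V_t$ are disjoint, so their intersections with $\{\hat X_k\ne X_k\}$ have total probability at most $p_k$. Summing over $t$ proves the lemma. ∎

**Lemma A.3.** For fixed $n\ge n_0$ and all $k\ge W+N$, the Fourier ALF satisfies

$$p_k\le O(\varepsilon)+\begin{cases}\mathbb P[V(1+7\Delta/L)]&\text{in (H)},\\ \sum_t\mathbb P[V_t,\ \Lambda_t<L+5\Delta]&\text{in (C)}.\end{cases}$$

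*Proof.* Two or more jumps in the window have probability $O(\varepsilon^2W^2)$, and each $S_t$ with $t\ge1$ has probability $O(\varepsilon)$. So, outside an event of probability $O(\varepsilon)$, either $S_0$ holds or $S_t$ holds for some $t>N$.

A *track* $(\xi_j)$ starts at a fixed element of $\mathcal R$ at time $k-W$ and follows the backbone under the realized actions. The sequences $(x^{[m]})_m$, $x\in\mathcal R$, are these $R$ tracks in some order. A union bound over tracks therefore covers all $x$.

Both $\xi_j$ and $X_j$ are determined before $Y_j$ is drawn. Define

$$\bar\ell_k^s(x)=\sum_{m<s}\sum_ye_{X_{k-m}}(y)\log e_{x^{[m]}}(y).$$

Along each track, $\ell_k^s-\bar\ell_k^s$ is a sum of martingale differences with conditional range at most $B$.

*Step 1: no jump.* Suppose $S_0$ holds and the anchor is wrong. Then $\ell_k^W(X_k)-\ell_k^W(x'')\le2\Delta$ for some $x''\ne X_k$. By (2), the same difference for $\bar\ell_k^W$ is at least $WI_0-O(1)$. So the martingale of some pair of tracks deviates by at least $WI_0/2$. By Azuma–Hoeffding, this has probability at most

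$$R^2e^{-WI_0^2/(8B^2)}\le R^2\varepsilon.$$

Suppose instead that the anchor is right but is defeated. Then, for some track and one of $O(1)$ lengths $s$,

$$\prod_{k-s<j\le k}\frac{e_{\xi_j}(Y_j)}{e_{X_j}(Y_j)}\ge e^L.$$

The product has expectation at most one, so this has probability $O(\varepsilon)$.

*Step 2: fluctuations around one jump.* Let $\mathcal B$ be the event that $|\ell_k^s(x)-\bar\ell_k^s(x)|>\Delta$ for some $x$ and some $s\le W$. To bound $\mathbb P[S_t\cap\mathcal B]$, split each martingale sum into the times up to $k-t$ and the later times. One of the two parts must exceed $\Delta/2$ in absolute value.

The first part is determined before the jump, which has conditional probability $O(\varepsilon)$. The second part remains a martingale after conditioning on the jump. Azuma–Hoeffding gives

$$\mathbb P[S_t\cap\mathcal B]=O\big(\varepsilon We^{-\Delta^2/(2B^2W)}\big).$$

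As $\Delta^2/W$ has order $L$, the sum over $t$ is $O(\varepsilon)$.

*Step 3: decoding after one jump.* Work on $S_t\setminus\mathcal B$, and write $x=X_k$, $x'=X_k'$. A difference of two values of $\hat\ell_k^s$ is within $4\Delta$ of the same difference for $\bar\ell_k^s$. By (8), for $s\le t$ and $x''\ne x$,

$$\bar\ell_k^s(x)-\bar\ell_k^s(x'')=\sum_{m<s}\mathrm{KL}(e_{x^{[m]}}\|e_{x''^{[m]}})+O(1).\tag{10}$$

We draw three conclusions.

- *If $t\ge W_0$, the candidate is $x$.* Indeed, $W_0I_0-O(1)>4\Delta$ by (5).
- *If $t\le W_1$, the anchor is $x'$.* Its lead in $\bar\ell_k^W$ over any other state is at least
$$(W-t)I_0-tB-O(1)\ge WI_0-2BW_1-O(1)\ge4L-O(1)>4\Delta.$$
- *In (H), if $t\ge s(x,x'')$, then $x$ defeats $x''$.* By (2) and (10), the left side of (6) is at least $L+3\Delta-O(1)$.

Suppose $t>W_1$. Then $x$ defeats every other state. In (H), this is the third conclusion. In (C), the largest admissible $s\le W_1$ gives a difference of at least $2L-5\Delta-O(1)>L+2\Delta$. The output is therefore $x$, whatever the anchor is.

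Suppose $t\le W_1$ and $x=x'$. Then the anchor is $x$. By (8), $\bar\ell_k^s(x'')-\bar\ell_k^s(x)\le O(1)$ for all $s\le W$ and all $x''$. No state defeats $x$, so the output is correct.

Finally, suppose $t\le W_1$ and $x\ne x'$. The anchor is $x'$.

- In (H), if $tI(x\|x')>L+7\Delta$, then $t\ge s(x,x')\ge W_0$. The output is $x$.
- In (C), if $\Lambda_t\ge L+5\Delta$, then $t\ge L/B\ge W_0$. The largest admissible $s\le t$ has $\ell_k^s(x)-\ell_k^s(x')\ge L+4\Delta$. So (6) holds and the output is $x$.

The remaining cases are those counted in the lemma. ∎

We now turn to the lower bound, in setting (H). Fix a memory, a time $k$, and a readout with $K$ tests. Given $z_{k-W}$, the $i$-th test is a constant plus

$$f_i=\sum_{m<W}f_{im}(Y_{k-m}),\qquad f_{im}(y)=c_i^\top A^m\phi(y),$$

where $c_i$ is its weight vector.

The *oscillation* of $f_{im}$ is $\max f_{im}-\min f_{im}$. Given $\alpha\in(0,1)$, let $Z_i$ consist of the $\lfloor\alpha W/K\rfloor$ lags at which it is largest. Put $Z=\bigcup_iZ_i$, so that $|Z|\le\alpha W$.

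For distinct $x,x'\in\mathcal R$, define product laws on $\mathcal Y^W$ by

$$\mathsf P_t=\bigotimes_{m<t}e_{x^{[m]}}\otimes\bigotimes_{t\le m<W}e_{x'^{[m]}}.$$

Given $\beta\in(0,1/4)$, a **decoy** for $(x,x',t)$ is a product law $\mathsf P'$ such that:

1. all its marginal probabilities are at least $e^{-B}/2$;
2. its marginals on $Z$ are those of $\mathsf P_t$;
3. every $f_i$ has the same mean under $\mathsf P'$ as under $\mathsf P_t$;
4. $\mathrm{KL}(\mathsf P'\|\mathsf P_0)\le(1-3\beta)L$.

If $tI(x\|x')\le(1-4\beta)L$, then $\mathsf P_t$ is itself a decoy, by (2). Write

$$V_t(x,x')=V_t\cap\{X_k=x,\ X_k'=x'\}.$$

**Lemma A.4.** Fix $K,\alpha,\beta$. Uniformly over memories of all dimensions,

$$\sum_{(x,x',t)\text{ with a decoy}}\mathbb P[V_t(x,x')]\le(1+o(1))\,p_k+o(\varepsilon L).$$

*Proof.* We claim that there is $\eta_\varepsilon\to0$ such that

$$\mathsf P_t(F)\le\eta_\varepsilon+\varepsilon^{\beta-1}\mathsf P_0(F)\tag{11}$$

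whenever $(x,x',t)$ has a decoy and $F$ is determined by the signs of the $f_i$ plus arbitrary constants.

Otherwise, along some sequence $\varepsilon\to0$, there are instances in which $\mathsf P_t(F)$ stays bounded away from zero and $\mathsf P_0(F)\le\varepsilon^{1-\beta}$. Under the decoy, $\log(d\mathsf P'/d\mathsf P_0)$ has mean at most $(1-3\beta)L$ and variance $O(L)$. Hence

$$\mathsf P'(F)\le\mathsf P'\Big[\log\frac{d\mathsf P'}{d\mathsf P_0}>(1-2\beta)L\Big]+\varepsilon^{2\beta-1}\mathsf P_0(F)\longrightarrow0.$$

Lemma A.6 then gives $\mathsf P_t(F)\to0$, a contradiction. This proves (11).

Let $S_0(x')=S_0\cap\{X_k=x'\}$. Both this event and $V_t(x,x')$ fix $X_{k-W}=x'^{[W]}$, and

$$\mathbb P[V_t(x,x')]\le O(\varepsilon)\,\mathbb P[S_0(x')].$$

By the Markov property, $z_{k-W}$ has the same conditional law on the two events. On each, it is conditionally independent of the last $W$ observations. Those observations have law $\mathsf P_0$ given $S_0(x')$. By (8), their law given $V_t(x,x')$ is at most $e^{NB}\mathsf P_t$.

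Apply (11) to $F=\{\hat X_k=x\}$ for each value of $z_{k-W}$, and integrate. The output $x$ is an error on $S_0(x')$, so

$$\mathbb P[V_t(x,x'),\ \hat X_k=x]=O(\varepsilon\eta_\varepsilon)+O(\varepsilon^\beta p_k).$$

Sum over the $O(L)$ disjoint events, and add $p_k$ for the parts on which the output is wrong. ∎

To construct decoys, we use the following bound. Let $p,p^0$ be laws on $\mathcal Y$ with entries at least $e^{-B}$. Put $g=\log(p/p^0)$ and $\nu=\delta_{y_-}-\delta_{y_+}$, where $y_+\ne y_-$. For $|\zeta|\le e^{-B}/2$,

$$\begin{aligned}\mathrm{KL}(p+\zeta\nu\|p^0)-\mathrm{KL}(p\|p^0)&=-\zeta\big(g(y_+)-g(y_-)\big)+\mathrm{KL}(p+\zeta\nu\|p)\\&\le-\zeta\big(g(y_+)-g(y_-)\big)+2e^B\zeta^2.\end{aligned}\tag{12}$$

The last step bounds $\mathrm{KL}$ by the $\chi^2$-divergence.

**Lemma A.5.** There is $c\in(0,1/2]$, depending only on $\sigma$ and the emission laws, with the following property. Put

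$$\alpha=\frac1{32B\tau HM},\qquad\beta=\frac{c^2}{4H^2}.$$

For any memory of dimension $H$, every triple with $tI(x\|x')\le(1+c/H)L$ has a decoy.

*Proof.* Write $I=I(x\|x')$. If $tI\le L/2$, use $\mathsf P_t$. Otherwise $t\ge L/(2B)\ge W/(4B\tau)$, and so $|Z|\le t/(8HM)$.

Choose $m_0\in\{0,\dots,M-1\}$ with $e_{x^{[m_0]}}\ne e_{x'^{[m_0]}}$. The function $g=\log(e_{x^{[m_0]}}/e_{x'^{[m_0]}})$ is not constant. Choose $y_\pm$ with $\Gamma:=g(y_+)-g(y_-)>0$.

Put $d=M\lfloor t/(2HM)\rfloor$. For each $s\in[t-2Hd,\ t-2Hd+d)$ with $s\equiv m_0\pmod M$, consider the progression of lags

$$s+jd,\qquad0\le j\le4H-2.$$

These $d/M$ progressions are disjoint and lie in $[0,2t)\subset[0,W)$. In each, the lags below $t$ are exactly those with $j<2H$. At least $d/M-|Z|\ge t/(4HM)$ of the progressions avoid $Z$.

Apply Lemma A.7 to $A^d$ to obtain a vector $w$. On every progression that avoids $Z$, add $\zeta w_j\nu$ to the marginal of $\mathsf P_t$ at lag $s+jd$, where $0<\zeta\le e^{-B}/2$. Call the resulting law $\mathsf P'$.

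Conditions 1 and 2 hold by construction. Condition 3 holds because each progression changes the mean of $f_i$ by

$$\zeta\,c_i^\top A^s\Big(\sum_jw_jA^{jd}\Big)\big(\phi(y_-)-\phi(y_+)\big)=0.$$

For condition 4, apply (12) at each modified lag. At lags $m\ge t$, the marginals of $\mathsf P_t$ and $\mathsf P_0$ agree, so the linear term vanishes. Each progression thus lowers the divergence by at least

$$\zeta\Gamma\sum_{j<2H}w_j-2e^B\zeta^2\ge\frac{\zeta\Gamma}{\sqrt8}-2e^B\zeta^2.$$

There are finitely many pairs $(x,x')$. We can therefore fix $\zeta$, independently of $H$, so that this quantity is at least some $g_0>0$ for all of them. With $c=\min\{1/2,\ g_0/(4MB)\}$,

$$\mathrm{KL}(\mathsf P'\|\mathsf P_0)\le tI\Big(1-\frac cH\Big)+O(1)\le\Big(1-\frac{c^2}{H^2}\Big)L+O(1)\le(1-3\beta)L.$$

This is condition 4. ∎

### A.2 Supporting Lemmas

We use the Kolmogorov–Rogozin inequality (Esseen, 1966). For a real random variable $\xi$, let $\mathcal Q(\xi)=\sup_a\mathbb P[a\le\xi\le a+\tfrac12]$. There is an absolute constant $C_1$ such that independent variables $\xi_j$ satisfy

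$$\mathcal Q\Big(\sum_j\xi_j\Big)\le C_1\Big(\sum_j\big(1-\mathcal Q(\xi_j)\big)\Big)^{-1/2}.$$

**Lemma A.6.** Fix $K$, $\alpha\in(0,1)$ and $p_0>0$. For each $W$ in a sequence tending to infinity, let $f_i(y)=\sum_{m<W}f_{im}(y_m)$, $1\le i\le K$, be additive functions on $\mathcal Y^W$. Let $F$ be a set determined by their signs, and define $Z$ as above.

Let $\mathsf P,\mathsf P'$ be product laws with all marginal probabilities at least $p_0$. Suppose they have the same marginals on $Z$ and give every $f_i$ the same mean. Then $\mathsf P'(F)\to0$ implies $\mathsf P(F)\to0$.

*Proof.* Suppose $\mathsf P(F)\ge3\eta>0$ along a subsequence. We show that $\mathsf P'(F)$ does not tend to zero.

Let $\omega_i$ be the smallest oscillation of $f_{im}$ over $m\in Z_i$. If $\omega_i=0$, then $f_i$ depends only on $y_Z$. Otherwise call $i$ *active*, and rescale $f_i$ so that $\omega_i=1$. In both cases, all oscillations outside $Z$ are at most one. Define

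$$U(y)=W^{-1/2}\Big(\sum_{m\notin Z}\big(f_{im}(y_m)-\mathbb E_{\mathsf P}f_{im}\big)\Big)_{i\le K}.$$

This vector has mean zero under both laws. Its covariance matrices $\Sigma$ and $\Sigma'$ under $\mathsf P$ and $\mathsf P'$ are bounded. Each marginal of $\mathsf P'$ dominates $p_0$ times the corresponding marginal of $\mathsf P$. The formula $\operatorname{Var}\xi=\min_a\mathbb E(\xi-a)^2$ then gives $\Sigma'\succeq p_0\Sigma$.

Pass to a subsequence on which both matrices converge. By the Lindeberg theorem, $U$ converges in law to centered Gaussians $\mathcal N$ under $\mathsf P$ and $\mathcal N'$ under $\mathsf P'$. These may be degenerate, but $\operatorname{supp}\mathcal N\subseteq\operatorname{supp}\mathcal N'$.

For active $i$, every summand indexed by $Z_i$ has $\mathcal Q\le1-p_0$. The Kolmogorov–Rogozin inequality gives

$$\mathsf P\big[|f_i|\le\varrho\sqrt W\big]\le\frac{C_1(4\varrho\sqrt W+1)}{\sqrt{p_0\lfloor\alpha W/K\rfloor}}.$$

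Fix $\varrho>0$ so small that the right side is eventually at most $\eta/K$.

Choose finitely many open balls of diameter $\varrho$, centered in $\operatorname{supp}\mathcal N$, whose union has $\mathcal N$-mass greater than $1-\eta$. Each ball has positive $\mathcal N'$-mass. By the portmanteau theorem, there is $\gamma>0$ such that, for all large $W$:

- $U$ lies in the union with $\mathsf P$-probability at least $1-\eta$;
- $U$ lies in each given ball with $\mathsf P'$-probability at least $\gamma$.

Call $y$ *good* if $y\in F$, the point $U(y)$ lies in one of the balls, and $|f_i(y)|>\varrho\sqrt W$ for all active $i$. Good points have $\mathsf P$-probability at least $\eta$.

Suppose $y$ is good, $y_Z'=y_Z$, and $U(y')$ lies in the same ball as $U(y)$. Then every $f_i$ has the same sign at $y'$ as at $y$, so $y'\in F$. The coordinates in $Z$ have the same law under $\mathsf P$ and $\mathsf P'$, and they are independent of $U$. Hence $\mathsf P'(F)\ge\gamma\eta$ along the subsequence. ∎

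**Lemma A.7.** For every real $H\times H$ matrix $A$, there is a unit vector $w=(w_0,\dots,w_{4H-2})$ such that

$$\sum_jw_jA^j=0,\qquad\sum_{j<2H}w_j\ge\frac1{\sqrt8}.$$

*Proof.* Let $\mathcal V\subset\mathbb R^{4H-1}$ be spanned by the sequences $j\mapsto(A^j)_{ab}$. Let $\iota_j=\mathbf 1\{j<2H\}$. For a sequence $v$, write $\mathcal H(v)=(v_{i+j})_{0\le i,j<2H}$.

If $v\in\mathcal V$, the Cayley–Hamilton theorem shows that the first $H$ columns of $\mathcal H(v)$ span all its columns. So its kernel has dimension at least $H$.

The matrix $\mathcal H(\iota)$ is a triangular all-ones matrix with its columns reversed. Its inverse is a permuted first-difference matrix, which has norm at most $2$. Thus $\mathcal H(\iota-v)$ maps every unit vector in the kernel of $\mathcal H(v)$ to a vector of norm at least $1/2$.

Each entry of $\iota-v$ appears at most $2H$ times in $\mathcal H(\iota-v)$. Therefore

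$$2H\,\|\iota-v\|_2^2\ge\|\mathcal H(\iota-v)\|_{\mathrm F}^2\ge H/4.$$

The distance from $\iota$ to $\mathcal V$ is thus at least $1/\sqrt8$. Take $w$ to be the normalized projection of $\iota$ onto $\mathcal V^\perp$. ∎

### A.3 Proof of Proposition 5.3

Write $i'$ for the state other than $i$. Put $I_i=\mathrm{KL}(e_i\|e_{i'})$ and $t_i=L/I_i$. We may assume $t_1<t_2$. Fix $\rho\in(0,1/2)$ with $(1+\rho)t_1<(1-\rho)t_2$.

For some constant $b\in(0,\tau)$, there are at least $2bL$ disjoint pairs of lags $(m,m')$ with

$$m<(1-\rho)t_1,\qquad(1+\rho)t_1\le m'<(1-\rho)t_2.$$

Take $K=1$ and $\alpha=b/(2\tau)$. Then at least $bL$ of these pairs avoid $Z$.

Let $g=\log(e_1/e_2)$, and choose $y_\pm$ with $\Gamma=g(y_+)-g(y_-)>0$. For each pair that avoids $Z$, choose a unit vector $(w,w')$ with

$$w\big(f_{1m}(y_-)-f_{1m}(y_+)\big)+w'\big(f_{1m'}(y_-)-f_{1m'}(y_+)\big)=0.$$

Adding $\pm\zeta(w\nu,w'\nu)$ to the two marginals preserves the mean of the test. Consider a triple $(i,i',t)$ with $|t/t_i-1|\le\rho$, and apply (12) with the favorable sign.

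- If $i=1$, only $m$ is below $t$. The divergence falls by at least $\zeta\Gamma|w|-2e^B\zeta^2$.
- If $i=2$, both lags are below $t$. It falls by at least $\zeta\Gamma|w+w'|-2e^B\zeta^2$.

Every unit vector has $\max\{|w|,|w+w'|\}\ge1/3$. Fix a small $\zeta$. For at least one value of $i$, at least $bL/2$ pairs each lower the divergence by a fixed positive amount. Modifying only those pairs lowers it by at least $2\gamma L$, where $\gamma\in(0,\rho]$ depends only on the model.

Let $4\beta\le\gamma$. For this $i$, every triple $(i,i',t)$ with $t\le(1+\gamma)t_i$ has a decoy: use the modified law if $t\ge(1-\rho)t_i$, and $\mathsf P_t$ otherwise. Every triple $(i',i,t)$ with $t\le(1-4\beta)t_{i'}$ has the decoy $\mathsf P_t$.

For large $k$ and either state $j$, we have $\mathbb P[V_t(j,j')]=(1+o(1))\mu(j')q_{jj'}\varepsilon$. Lemma A.4 gives

$$p_k\ge\Big((1-4\beta)\kappa_*+\gamma\min_j\frac{\mu(j')q_{jj'}}{I_j}-o(1)\Big)\varepsilon L.$$

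The minimum is positive because both jump rates are positive. Choosing $\beta$ small completes the proof. ∎
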